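# A short convergence proof for alternating direction methods in nonconvex two-block optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai and Scheinberg showed that the alternating direction method of multipliers (ADMM) and the alternating linearization method (ALM) approach stationarity at the rate $O(1/\sqrt{k})$ for nonconvex objectives with a nonseparable, blockwise convex representation. We give a short, self-contained proof. For ADMM, the original objective plus the quadratic penalty on the splitting constraint decreases throughout their range of penalty parameters. This function contains no multiplier and is bounded below by assumption. One chain of inequalities therefore replaces the four augmented Lagrangian estimates of the standard proof. For ALM, a brief majorization argument suffices.

**Keywords:** Alternating direction method, alternating linearization method, quadratic penalty, blockwise convexity, convergence rate.

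## 1 Introduction

A nonconvex function often becomes convex when some occurrences of its variable are held fixed. We consider the problem

$$\min_{x\in\mathcal X}F(x),\qquad F(x):=F(x,x),\tag{1.1}$$

where $\mathcal X$ is convex and $F(x,y)=h(f(x),g(y))$ is convex in each block separately. It need not be the sum of a function of $x$ and a function of $y$.

**Example 1.1. Second-order least squares.** For $F(x,y)=\sum_i(x^TM_iy-c_i)^2$, problem (1.1) fits a system of quadratic equations. Risk parity portfolio selection leads to problems of this kind [1].

The main result of Bai and Scheinberg [1, Theorems 3.1, 3.2 and 4.1] is that the limit points of ADMM and ALM are stationary for (1.1), and that the optimality error after the shortest of the first $k$ steps is $O(1/\sqrt k)$. We reprove all three theorems, with the same algorithms, parameter ranges, error measures and selected iterates.

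Our contribution is the ADMM argument. We show that

$$F(x^k)+\frac1{2\mu}\|x^k-y^k\|^2\tag{1.2}$$

decreases sufficiently at every iteration after the first. The proof uses only the optimality conditions of the subproblems, the gradient inequality for convex functions, and the Lipschitz bounds. The ALM argument is a condensed form of known ones.

Section 2 fixes notation. Sections 3 and 4 contain the complete proofs for ADMM and ALM. Section 5, on which the proofs do not depend, examines two hypotheses that are used implicitly in [1]. Section 6 concludes.

## 2 Notation and preliminaries

Let $\mathcal X\subseteq\mathbb R^n$ be nonempty, closed and convex. Let $F(\cdot,\cdot)$ be continuously differentiable, with partial gradients $\nabla_1F$ and $\nabla_2F$. We write $\nabla F(x,y):=\nabla_1F(x,y)+\nabla_2F(x,y)$, so that $\nabla F(x)=\nabla F(x,x)$.

**Assumption 2.1.** For every $u\in\mathcal X$ the following hold.

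- **Smoothness.** The maps $x\mapsto\nabla F(x)$, $\nabla_1F(\cdot,u)$ and $\nabla_2F(u,\cdot)$ are $L$-Lipschitz on $\mathcal X$.
- **Blockwise convexity.** The functions $F(\cdot,u)$ and $F(u,\cdot)$ are convex.
- **Lower bound.** $F_*:=\inf_{x\in\mathcal X}F(x)>-\infty$.

As in [1], we measure optimality along feasible unit directions. For $x\in\mathcal X$ and $v\in\mathbb R^n$, set

$$\operatorname{err}(x,v):=\min\{\epsilon\ge0:\ \langle v,z-x\rangle\ge-\epsilon\|z-x\|\ \text{ for all }z\in\mathcal X\}.$$

Thus $x$ is stationary exactly when $\operatorname{err}(x,\nabla F(x))=0$. For $\mathcal X=\mathbb R^n$ we have $\operatorname{err}(x,v)=\|v\|$.

If $x$ minimizes a differentiable function over $\mathcal X$, and $w$ is the gradient of that function at $x$, then

$$\langle w,z-x\rangle\ge0\quad(z\in\mathcal X),\qquad\text{and hence}\qquad\operatorname{err}(x,v)\le\|v-w\|\quad(v\in\mathbb R^n).\tag{2.1}$$

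## 3 Alternating direction method of multipliers

ADMM imposes the constraint $x=y$ through the augmented Lagrangian

$$\mathcal L_A(x,y;\lambda)=F(x,y)-\langle\lambda,x-y\rangle+\frac1{2\mu}\|x-y\|^2.$$

> **Algorithm 1 (ADMM).** Given $\mu>0$, $\lambda^0$ and $x^0=y^0$, compute for $k=0,1,\dots$
>
> $$\begin{aligned}x^{k+1}&=\arg\min_{x\in\mathcal X}\mathcal L_A(x,y^k;\lambda^k),\\ y^{k+1}&=\arg\min_{y\in\mathbb R^n}\mathcal L_A(x^{k+1},y;\lambda^k),\\ \lambda^{k+1}&=\lambda^k-(x^{k+1}-y^{k+1})/\mu.\end{aligned}$$

For this method, the smoothness hypothesis must control both arguments of each partial gradient. It is used that way in [1, (3.5), (3.10) and (3.15)], and the rate theorem is false otherwise (Example 5.2). We state it explicitly.

**Assumption 3.1.** For some set $\mathcal Y$ containing $\mathcal X$ and all $y^k$, for instance $\mathbb R^n$,

$$\|\nabla_iF(x,y)-\nabla_iF(x',y')\|\le L(\|x-x'\|+\|y-y'\|)\quad\text{on }\mathcal X\times\mathcal Y,\quad i=1,2.$$

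The proof in [1] follows Hong, Luo and Razaviyayn [3] and makes four estimates of $\mathcal L_A$: its decrease in $x$, its decrease in $y$, its increase in $\lambda$, and a lower bound along the iterates. The same plan underlies Li and Pong [4], Wang, Yin and Zeng [9], who allow smooth coupled objectives, and the recent work of Mei et al. [5]. For sums of two functions, Themelis and Patrinos [8] simplify and sharpen the theory using the Douglas–Rachford envelope. That envelope is again a value of the augmented Lagrangian, and it needs its own lower bound.

In [5, 8], an expression like (1.2), with a smaller coefficient, appears as the *lower bound* for the merit function. We use (1.2) as the merit function itself, so none of the four estimates is needed. We have not seen this argument elsewhere. The elimination of the multiplier in (3.1) is taken from [1, 3], and the error estimate (3.5) from [1]. Adding a squared distance to the objective to restore monotonicity is familiar from inertial methods [6].

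Optimality of $y^k$ and the multiplier update give

$$\lambda^k=-\nabla_2F(x^k,y^k)\qquad(k\ge1).\tag{3.1}$$

For $k\ge1$, define the step length and the rescaled merit function by

$$\delta_k:=\|x^k-x^{k-1}\|+\|y^k-y^{k-1}\|,\qquad P_k:=2\mu F(x^k)+\|x^k-y^k\|^2.$$

**Lemma 3.1.** *Under Assumptions 2.1 and 3.1, if $\mu\le\frac1{4L}$, then*

$$P_{k+1}\le P_k-\tfrac5{64}\,\delta_{k+1}^2\qquad(k\ge1).$$

*Proof.* Write $(x,y)$ and $(x^+,y^+)$ for iterates $k$ and $k+1$. Put $\delta=\delta_{k+1}$, $r=x^+-y$ and $s=x^+-x$. By (3.1) and the triangle inequality,

$$\|x^+-y^+\|=\mu\|\nabla_2F(x^+,y^+)-\nabla_2F(x,y)\|\le\tfrac14\delta,\qquad\text{so}\qquad\|r\|+\|s\|\ge\tfrac34\delta.\tag{3.2}$$

Now pass from $F(x^+,x^+)$ to $F(x,x)$ through $F(x,x^+)$:

$$\begin{aligned}
2\mu\big(F(x^+)-F(x)\big)
&\le2\mu\langle\nabla_1F(x^+,x^+)+\nabla_2F(x,x^+),\,s\rangle\\
&\le2\mu\langle\nabla_1F(x^+,y)+\nabla_2F(x,y),\,s\rangle+\|r\|\|s\|\\
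&\le-2\langle r,s\rangle+\|r\|\|s\|\\
&=\|x-y\|^2-\big(\|r\|^2-\|r\|\|s\|+\|s\|^2\big).
\end{aligned}\tag{3.3}$$

The first line is blockwise convexity. The second replaces $x^+$ by $y$ in the second argument of each gradient, at a total cost of at most $4\mu L\|r\|\|s\|$. The third is (2.1) with $z=x$, since the $x$-subproblem has gradient $\nabla_1F(x^+,y)+\nabla_2F(x,y)+r/\mu$ at $x^+$. The fourth uses $r-s=x-y$.

The last bracket is at least $\frac14(\|r\|+\|s\|)^2\ge\frac9{64}\delta^2$. Adding $\|x^+-y^+\|^2\le\frac4{64}\delta^2$ to (3.3) proves the lemma. □

Since $P_k\ge2\mu F_*$, summation gives

$$\sum_{k\ge1}\delta_k^2\le S:=\delta_1^2+\tfrac{64}5(P_1-2\mu F_*).\tag{3.4}$$

The first step is counted separately because $\lambda^0$ is arbitrary.

By the multiplier update and (3.1), the gradient of the $x$-subproblem at its solution $x^k$ can also be written as

$$\nabla_1F(x^k,y^{k-1})+\nabla_2F(x^k,y^k)+(y^k-y^{k-1})/\mu.$$

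Hence (2.1) gives the first of the two bounds

$$\operatorname{err}\big(x^k,\nabla F(x^k,y^k)\big)\le\Big(L+\frac1\mu\Big)\delta_k,\qquad\|x^k-y^k\|\le\delta_k\qquad(k\ge1).\tag{3.5}$$

The second follows from (3.2) if $k\ge2$, and from $x^0=y^0$ if $k=1$. Both ADMM theorems of [1] now follow.

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, if $\mu\le\frac1{4L}$, then all limit points of $\{x^k\}$ are stationary for (1.1).*

*Proof.* By (3.4), $\delta_k\to0$. If $x^k\to x^*$ along a subsequence, then $y^k\to x^*$ along it by (3.5). For each $z\in\mathcal X$, pass to the limit in

$$\langle\nabla F(x^k,y^k),z-x^k\rangle\ge-(L+1/\mu)\,\delta_k\|z-x^k\|.\qquad\square$$

**Theorem 3.2.** *Under the same hypotheses, let $\hat\delta_k=\min_{1\le i\le k}\delta_i$, and let $(\hat x_k,\hat y_k)$ be any iterate attaining this minimum. Then*

$$\operatorname{err}\big(\hat x_k,\nabla F(\hat x_k,\hat y_k)\big)\le\Big(L+\frac1\mu\Big)\sqrt{\frac Sk},\qquad\|\hat x_k-\hat y_k\|\le\sqrt{\frac Sk}.$$

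*If $\hat\delta_k=0$, then $x^k=y^k$ and this point is stationary.*

*Proof.* By (3.4), $k\hat\delta_k^2\le S$, and (3.5) gives both bounds.

If $\delta_i=0$, then $x^i=y^i$ is stationary by (3.5), and $(y^i,\lambda^i)=(y^{i-1},\lambda^{i-1})$. Every later iteration solves the same two strictly convex subproblems as iteration $i$, so the iterates remain constant. □

**Remark 3.1.** Convergence of the augmented Lagrangian [1, Lemma 3.1] is a by-product. By (3.1) and convexity of $F(x^k,\cdot)$,

$$0\le\frac{P_k}{2\mu}-\mathcal L_A(x^k,y^k;\lambda^k)\le\langle\nabla_2F(x^k,x^k)-\nabla_2F(x^k,y^k),x^k-y^k\rangle\le L\delta_k^2\to0,$$

and $P_k$ converges by Lemma 3.1.

## 4 Alternating linearization method

ALM minimizes, in turn, the models

$$\begin{aligned}
Q^1_\mu(z,u)&=F(z,u)+\langle\nabla_2F(u,u),z-u\rangle+\tfrac1{2\mu}\|z-u\|^2,\\
Q^2_\mu(u,z)&=F(u,z)+\langle\nabla_1F(u,u),z-u\rangle+\tfrac1{2\mu}\|z-u\|^2.
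\end{aligned}$$

For $u\in\mathcal X$, both are $(1/\mu)$-strongly convex in $z$, with value $F(u)$ and gradient $\nabla F(u)$ at $z=u$.

> **Algorithm 2 (ALM).** Given $x^0=y^0\in\mathcal X$, compute for $k=1,2,\dots$
>
> $$x^k=\arg\min_{z\in\mathcal X}Q^1_{\mu_1^k}(z,y^{k-1}),\qquad y^k=\arg\min_{z\in\mathcal X}Q^2_{\mu_2^k}(x^k,z),$$
>
> with positive parameters for which
>
> $$F(x^k)\le Q^1_{\mu_1^k}(x^k,y^{k-1}),\qquad F(y^k)\le Q^2_{\mu_2^k}(x^k,y^k).\tag{4.1}$$

Here the objective itself decreases. The descent estimate below is the usual one for proximal gradient steps [2], also used in [1]. For limit points we use the majorization argument of Razaviyayn, Hong and Luo [7]. Assumption 3.1 is not needed. In this section, $\delta_k:=\|x^k-y^{k-1}\|$.

**Lemma 4.1.** *Under Assumption 2.1, for all $k\ge1$,*

$$F(y^k)\le F(x^k)\le F(y^{k-1})-\frac{\delta_k^2}{2\mu_1^k},\qquad\operatorname{err}\big(x^k,\nabla F(x^k)\big)\le\Big(2L+\frac1{\mu_1^k}\Big)\delta_k.$$

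*Proof.* By strong convexity and (2.1), the value of either model at its minimizer $z$ is at most $F(u)-\|z-u\|^2/(2\mu)$. With (4.1), this proves the descent inequalities.

Now put $x=x^k$, $u=y^{k-1}$ and $\mu=\mu_1^k$, and let $w$ be the gradient of $Q^1_\mu(\cdot,u)$ at $x$. Then

$$\nabla F(x)-w=\big[\nabla F(x)-\nabla F(u)\big]+\big[\nabla_1F(u,u)-\nabla_1F(x,u)\big]-(x-u)/\mu.$$

Its norm is at most $(2L+1/\mu)\delta_k$, so (2.1) applies. □

**Theorem 4.1.** *Under Assumption 2.1, suppose that $\mu_1^k,\mu_2^k\ge\tau>0$ for all $k$. Then $F(x^k)$ converges to a value $F_\infty$, and every limit point $x^*$ of $\{x^k\}$ is stationary with $F(x^*)=F_\infty$. Such a point exists when the iterates are bounded, as is assumed in [1, Section 4].*

*Let $\hat x_k$ be any iterate attaining $\hat\delta_k=\min_{1\le i\le k}\delta_i$. Let $\mu^{\min}$ and $\mu^{\max}$ be the least and greatest of $\mu_1^1,\dots,\mu_1^k$. Then*

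$$\operatorname{err}\big(\hat x_k,\nabla F(\hat x_k)\big)\le\Big(2L+\frac1{\mu^{\min}}\Big)\sqrt{\frac{2\mu^{\max}(F(x^0)-F_\infty)}k}.\tag{4.2}$$

*If $\hat\delta_k=0$, then $x^k$ is stationary and all later iterates equal it.*

*Proof.* By Lemma 4.1, $F(x^k)$ and $F(y^k)$ decrease to a common limit $F_\infty\ge F_*$. Summation gives $k\hat\delta_k^2\le2\mu^{\max}(F(x^0)-F_\infty)$, and (4.2) follows from the error bound of the lemma.

If $\delta_i=0$, then $x^i$ is stationary. It is therefore the unique minimizer of both models based at $x^i$, and the iterates stay there.

Finally, for every $z\in\mathcal X$,

$$F_\infty\le F(y^k)\le Q^2_{\mu_2^k}(x^k,y^k)\le Q^2_\tau(x^k,z).$$

At a limit point $x^*$ this gives $Q^2_\tau(x^*,x^*)=F_\infty\le Q^2_\tau(x^*,z)$. Thus $x^*$ minimizes over $\mathcal X$ a function whose gradient at $x^*$ is $\nabla F(x^*)$, so it is stationary. □

Inequality (4.2) is exactly the bound (4.21) of [1]. In both places it yields the rate $O(1/\sqrt k)$ when the $\mu_1^k$ are bounded above. This holds for the backtracking rule of [1], which never increases them. Example 5.3 shows that the rate can fail otherwise.

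## 5 Examples concerning the assumptions

We first check that Assumption 3.1 covers Example 1.1 on a compact set, although the gradients there are not globally Lipschitz in general.

**Example 5.1. Compact feasible sets.** Let $\mathcal X$ be compact, let $F(\cdot,\cdot)$ be $C^2$ and blockwise convex, and let $x^0=y^0\in\mathcal X$. Put $\mathcal Y=\{y:\operatorname{dist}(y,\mathcal X)\le1\}$. By compactness, all the required Lipschitz bounds hold with some $L$. Choose $G>0$ bounding $\|\lambda^0\|$ and $\|\nabla_2F\|$ on $\mathcal X\times\mathcal Y$, and take $\mu\le\min\{\frac1{4L},\frac1{2G}\}$.

If $\|\lambda^k\|\le G$, the $(1/\mu)$-strongly convex $y$-subproblem has gradient of norm at most $2G$ at $x^{k+1}$. Hence $\|y^{k+1}-x^{k+1}\|\le2\mu G\le1$, and (3.1) gives $\|\lambda^{k+1}\|\le G$. By induction all $y^k$ lie in $\mathcal Y$, so Theorems 3.1 and 3.2 apply.

The next two examples show that neither hypothesis we have made explicit can be omitted.

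**Example 5.2. ADMM without Assumption 3.1.** Identify $\mathcal X=\mathbb R^2$ with $\mathbb C$, keeping the real inner product, and let

$$F(x,y)=\tfrac12\|x\|^2+\tfrac12\|y\|^2+20\langle x,\mathrm iy\rangle.$$

Then $F(x)=\|x\|^2$, and Assumption 2.1 holds with $L=2$. For $\mu=0.1<\frac1{4L}$, eliminating the multiplier by (3.1) turns Algorithm 1 into

$$\begin{pmatrix}1.1&0\\1+2\mathrm i&-1.1\end{pmatrix}\begin{pmatrix}x^+\\y^+\end{pmatrix}=\begin{pmatrix}2\mathrm i&0.9-2\mathrm i\\2\mathrm i&-0.1\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}.$$

The iteration matrix has determinant of modulus $2\sqrt5/1.21>1$. It therefore has an eigenvector $(\xi,\eta)$ with eigenvalue $\rho$, where $|\rho|>1$. Starting from $x^0=y^0=\eta$ and $\lambda^0=-\nabla_2F(\xi,\eta)$ gives $(x^k,y^k)=\rho^k(\xi,\eta)$ for $k\ge1$. The linear map $(x,y)\mapsto(x-y,\nabla F(x,y))$ is injective, so no selection of these iterates has both errors tending to zero.

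**Example 5.3. ALM with unbounded parameters.** Let $\mathcal X=[-1,1]\times[0,1]$ and fix a small $\epsilon>0$. Define

$$\nu_j=2\cdot8^j/\epsilon,\qquad q_0=1,\qquad q_{j+1}=q_j-\frac{2q_j}{4+1/\nu_j}.$$

Then $q_j\ge2^{-j}$ and $q_j-q_{j+1}\ge2^{-j}/3$. Take a smooth $\psi$ supported in $[-1,1]$, with $\psi(0)=1$ and $\psi'(0)=0$, and set

$$c(q)=\epsilon\sum_{j\ge0}(-8)^{-j}\psi\big(2^{j+4}(q-q_j)\big),\qquad F\big((p,q),(p',q')\big)=qq'+2(q-q')^2+p\,c(q').$$

The summands have disjoint supports, so $c(q_j)=\epsilon(-8)^{-j}$ and $c'(q_j)=0$. The series converges in $C^2$, and $|c''|\le1$ for small $\epsilon$. Thus Assumption 2.1 holds.

Start at $(-1,1)$ and use the parameter $\nu_j$ in half-step $j=0,1,\dots$. Both models separate in the two coordinates, and half-step $j$ ends at $((-1)^{j+1},q_{j+1})$. There the objective minus the model is at most $4\epsilon8^{-j}-(q_j-q_{j+1})^2<0$, so (4.1) holds.

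The first step has length less than $1/2$, and every later step has length at least $2$. Hence $\hat x_k=(-1,q_1)$ for all $k$. This point is not stationary, because $0<q_1<1$ and the $q$-derivative of the objective there is $2q_1$.

## 6 Concluding remarks

The ADMM theorems of [1] reduce to the bound (3.2) and the chain (3.3), which compare values of the original objective at consecutive feasible iterates. We have not optimized constants. The augmented Lagrangian calculation gives a larger descent constant and remains valid for $\mu<\frac1{2L}$, beyond the range stated in those theorems. Within their stated range, the quadratic penalty suffices.
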